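# A Sharp Multiplier Threshold for Joint Synthesis of Lipschitz Safety Certificates and Safe Control Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller obtained by reinforcement learning can be trusted with hard constraints when it comes with a *safety certificate*, an energy function that some control keeps from increasing. If neither the certificate nor the controller is known, both can be learned from one min-max-min Lagrangian, which penalizes expected energy increases through a statewise multiplier clipped at $\lambda_{\max}$. This paper determines how large $\lambda_{\max}$ must be for the learned certificate to be valid.

We optimize over all certificates with a given Lipschitz bound, penalize conservativeness, and use a fixed state distribution whose density is bounded below. The dynamics are deterministic and Lipschitz, have convex velocity sets, and are sampled with period $\Delta\to0$. Let $d$ be the largest dimension spanned by the velocities at one state, so that $d\le m+1$ for a control-affine system with $m$ inputs.

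If $\lambda_{\max}\Delta^d\to\infty$, **every stationary point** converges uniformly to the least conservative valid certificate in the class. It also yields a policy whose constraint violation from certified states tends to zero on each finite horizon. If $\lambda_{\max}\Delta^d\to0$, a steerability condition holds and the Lipschitz bound is large enough, **every global minimizer** converges to the raw constraint function, whether or not that function is valid. Thus the critical exponent is $d$, regardless of the state dimension.

## 1. Introduction

Robots and vehicles controlled by reinforcement learning (RL) must respect their constraints at all times. Control theory certifies this with a *safety certificate*, or *safety index*: a function that is low on safe states and that a suitable action keeps from rising (Liu and Tomizuka, 2014; Ames et al., 2014). Certificates are hard to design, so they are often learned together with a controller by minimizing the average violation of this condition (Chang et al., 2019; Qin et al., 2021; Dawson et al., 2021).

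Ma et al. (2022) proposed a way to do this with unknown dynamics and no prior controller. They place the policy, a clipped statewise multiplier and the certificate in one min-max-min problem, and analyze convergence to a local optimum. Their experiments use a three-parameter certificate, whose validity is checked on sampled states. The learned safe sets are smaller than the Hamilton–Jacobi (HJ) safe sets, and the authors suggest neural certificates as a next step.

Two questions remain. Is a local optimum a valid certificate? Does a richer class recover the largest safe set? The difficulty is that the loss averages over states, while the policy chooses which states to visit. A flexible certificate can confine its violations to a thin set, and the policy can lower the energy everywhere else by steering toward that set. We call this *collusion*. We compute the order of its cost and obtain the following dichotomy, under the assumptions of Section 2:

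$$
\begin{aligned}
\lambda_{\max}\gg\Delta^{-d}:&\quad\text{all stationary points}\ \to\ \text{the least conservative valid certificate},\\
\lambda_{\max}\ll\Delta^{-d}:&\quad\text{all global minimizers}\ \to\ \text{the raw constraint function}.
\end{aligned}
$$

***Contributions.***

1. We show that a Lipschitz certificate with loss $o(\Delta^d)$, under a density bounded below, is asymptotically valid. The usual covering argument in $n$ state dimensions needs $o(\Delta^{n+1})$.
2. We show that $d$ is the optimal exponent. Under a steerability condition that includes all systems of constant rank, every candidate is uniformly close to one with loss $O(\Delta^d)$ and a Lipschitz constant larger by a fixed factor. This holds for every sampling distribution.
3. We prove the dichotomy and give an idealized algorithm that reaches the first regime's limit from any initialization. Under the same assumptions, checking a certificate to fixed accuracy on random states takes of order $\Delta^{-(d-1)}$ samples.

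### 1.1 Related works

Earlier guarantees can be divided into *passing from samples to all states* and *learning the HJ value*. In the first group, Robey et al. (2020) and Boffi et al. (2020) use Lipschitz or volume arguments in the full state space. Liu et al. (2020) treat Lyapunov functions with Lipschitz gradient that fail on a small set, for systems without inputs. For our loss, a full-dimensional argument spreads a violation of size $\Delta$ over a ball of volume $\Delta^n$, and so requires $\lambda_{\max}\gg\Delta^{-(n+1)}$. Bounds based on concentrability (Munos, 2007) generally do not apply, because a policy can map a set of positive measure into a null set.

The second group builds on reachability (Mitchell et al., 2005; Fisac et al., 2019; Yu et al., 2022). Hess et al. (2026) derive safety from a uniform residual bound and point out that it cannot be computed in high dimensions. Zhang et al. (2026) prove convergence of an augmented Lagrangian method with statewise multipliers.

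The closest ideas come from numerical HJ equations. Almost-everywhere solutions are far from unique (Crandall and Lions, 1983; Dacorogna and Marcellini, 1999), and semiconcavity restores $L^1$ stability (Lin and Tadmor, 2001). Esteve-Yagüe et al. (2024) and Bokanowski et al. (2026) study critical points and error bounds for residuals of monotone schemes. The former also observe that finer differences need more collocation points, and relate this to sampling the singular set. Our collusion construction adapts the classical sawtooth examples, and our policy uses the sample-and-hold idea of Clarke et al. (1997). To our knowledge, the exponent $d$ and the resulting threshold are new.

## 2. Problem Formulations

Consider $\dot s=b(s,a)$ with $s\in\mathbb R^n$ and $a$ in a compact set $\mathcal A\subset\mathbb R^m$. A *trajectory* is a solution with a measurable control.

**Assumption 1 (Dynamics).** The map $b$ is continuous and 1-Lipschitz in $s$, with $|b|\le1$. Each velocity set $b(s,\mathcal A)$ is convex.

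This assumption is in force throughout. For bounded Lipschitz dynamics, the constants equal 1 after a change of time unit. Let $F_t(s,a)$ be the state reached by holding $a$ for time $t$. Then

$$|F_t(s,a)-s|\le t,\qquad |F_t(s,a)-s-t\,b(s,a)|\le t^2/2.\tag{1}$$

The learner observes transitions $s'=F_\Delta(s,a)$.

The safe set is $\{\phi_0=0\}$, where $\phi_0:\mathbb R^n\to[0,1]$ is $L_0$-Lipschitz. The operating region $\Omega=\{\phi_0<1\}$ is nonempty and bounded. For a fixed $L\ge L_0$, $L>0$, the candidate certificates are

$$\Phi=\{\phi:\ \phi_0\le\phi\le1,\ \phi\text{ is }L\text{-Lipschitz}\}.$$

This set is convex, and it is compact in the uniform norm.

**Definition 1 (Rank).** The *rank* of the system is $d=\max_{s\in\Omega}\dim\operatorname{span}b(s,\mathcal A)$. We assume $d\ge1$.

If $b=f(s)+g(s)a$ and $\mathcal A$ has interior, then $d$ is the largest rank of $[f\ \ g]$ on $\Omega$.

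**Definition 2 (Valid safety certificate).** A function $\phi\in\Phi$ is *valid* if from every state there is a trajectory with $\phi(s(t))\le\phi(s(0))$ for all $t\ge0$.

The constant 1 is valid. Let $\phi^*$ be the pointwise infimum of all valid certificates. Let $V(s)=\inf\sup_{t\ge0}\phi_0(s(t))$ be the HJ value, where the infimum is over trajectories from $s$. Its zero set is the largest controlled invariant subset of the safe set. The smallest possible one-step change of energy is

$$R_\phi(s)=\min_a\phi(F_\Delta(s,a))-\phi(s).$$

**Lemma 1.** The function $\phi^*$ is valid and $\phi^*\ge V$, with equality if $V$ is $L$-Lipschitz. Every valid $\phi$ satisfies $R_\phi\le L\Delta^2$.

*Proof.* See Appendix A.1. ∎

We allow a tolerance $\tau=2L\Delta^2$ per step to absorb this discretization error. For a probability measure $\mu$ on states, the violation loss is

$$J(\phi)=\mathbb E_\mu[R_\phi-\tau]^+.\tag{2}$$

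For a measurable, possibly randomized policy $\pi$, put $D_\pi\phi(s)=\mathbb E_{a\sim\pi(s)}\phi(F_\Delta(s,a))-\phi(s)$. The joint synthesis problem is

$$\min_{\phi\in\Phi}\ \max_{0\le\lambda(\cdot)\le\lambda_{\max}}\ \min_\pi\ \mathcal L'(\pi,\lambda,\phi),\qquad
\mathcal L'=\mathbb E_\mu\{\phi+\lambda\,(D_\pi\phi-\tau)\}.\tag{3}$$

Its outer objective is $\mathcal L(\phi)=\mathbb E_\mu\phi+\lambda_{\max}J(\phi)$.

**Remark 1.** Loss (2) is that of Ma et al. (2022) with slack $\eta_D=-\tau$. Problem (3) replaces their reward term by $\mathbb E_\mu\phi$, as in the linear programming approach to control (de Farias and Van Roy, 2003). This term favors large safe sets. Without it, the useless certificate $\phi\equiv1$ would be optimal. Remark 2 treats rewards, and Corollary 1 treats $\eta_D>0$.

The next two assumptions are used only where stated.

**Assumption 2 (Coverage).** For some $p>0$, $\mu(B)\ge p\operatorname{vol}(B)$ for all Borel sets $B\subset\Omega$.

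**Assumption 3 (Steerability).** There is $\kappa\in(0,1]$ such that each $s\in\Omega$ has a linear map $Y_s:\mathbb R^n\to\mathbb R^{d-1}$ with $\|Y_s\|\le1$ and $Y_s\,b(s,\mathcal A)\supset\{|y|\le\kappa\}$.

Assumption 3 says that $d-1$ linear coordinates can be pushed in every direction. It holds whenever $\dim\operatorname{span}b(s,\mathcal A)$ is constant on $\overline\Omega$ (Appendix A.4).

## 3. Sharp Threshold for Joint Synthesis

We first determine how small the loss must be to imply safety, and then apply the answer to (3). We write $\omega_n$ for the volume of the unit ball in $\mathbb R^n$.

### 3.1 Safety from a Small Loss

Let $r$ be a positive multiple of $\Delta$, and define

$$\mathcal U_r(s)=\{a:\ \phi(F_r(s,a))\le\phi(s)+27Lr^2\}.$$

A *held-action policy* picks any element of $\mathcal U_r(s)$ at times $0,r,2r,\dots$ and holds it for time $r$. The choice may be made to maximize a reward.

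**Theorem 1 (Safety below the critical loss).** Under Assumption 2, suppose that $\phi\in\Phi$, $r\le1$ and

$$J(\phi)<pL\omega_n\,\Delta^d\,r^{2n-d+2}.\tag{4}$$

Then $\mathcal U_r(s)$ is nonempty at every state, and every held-action policy satisfies

$$\phi_0(s(t))\le\phi(s(t))\le\phi(s(0))+Lr(1+27t)\qquad(t\ge0).\tag{5}$$

*Proof.* See Appendix A.2. ∎

Over a short time the system moves almost within a $d$-dimensional plane. If the energy is forced to rise from one state, it is also forced to rise in all nearby parallel planes. Each of them contains a tube of violations with cross-section of order $\Delta^{d-1}$ and violation size of order $\Delta$. The other $n-d$ directions contribute no factor of $\Delta$.

With strict dissipation, the same argument gives a bound for all time.

**Corollary 1 (Strict dissipation).** Let the system be control-affine with $m<n$ inputs. Let $\phi:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, let $0<\eta\le L$, and let $r\le\eta/(216L)$ be a multiple of $\Delta$. Suppose that $\mu$ has density at least $p$ on $\{0<\phi\le10Lr\}$ and

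$$\mathbb E_\mu\Big[\min_a\phi(s')-\max\{\phi(s)-\eta\Delta,0\}\Big]^+<\frac{pL\omega_{n+1}}4\Big(\frac{\eta}{54L}\Big)^{n+2}\Delta^{m+1}r^{n-m}.$$

Then repeatedly holding a minimizer of $\phi(F_r(s,\cdot))$ for time $r$ keeps $\phi\le7Lr$ forever, from every state with $\phi\le0$.

*Proof.* See Appendix A.3. ∎

### 3.2 Collusion between Certificate and Policy

Put $H=2(L_0+2)/\kappa$ and $C=(7H)^{n+d}$.

**Theorem 2 (Collusion at the critical loss).** Under Assumption 3, let $L\ge2H$, $\Delta\le\kappa/2$ and $0<\sigma\le\kappa/4$. For every $L_0$-Lipschitz $\psi\in\Phi$ and every probability measure $\mu$, there is $\tilde\psi\in\Phi$ with

$$\psi\le\tilde\psi\le\psi+\sigma,\qquad \mu(R_{\tilde\psi}>0)\le C(\Delta/\sigma)^{d-1}.$$

In particular, $J(\tilde\psi)\le\mathbb E_\mu[R_{\tilde\psi}]^+\le LC\Delta^d/\sigma^{d-1}$.

*Proof.* See Appendix A.4. ∎

The function $\psi$ need not be close to valid. The perturbation is a minimum of finitely many cone-shaped functions, whose number and slopes do not depend on $\Delta$.

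### 3.3 Threshold for the Min-Max-Min Problem

Call $\pi$ *greedy* for $\phi$ if $D_\pi\phi=R_\phi$. Such a policy exists by measurable selection. For any $\pi$, put

$$\mathcal L_\pi(\phi)=\max_\lambda\mathcal L'(\pi,\lambda,\phi)=\mathbb E_\mu\phi+\lambda_{\max}\mathbb E_\mu[D_\pi\phi-\tau]^+.$$

**Definition 3 (Stationary certificate).** A certificate $\phi$ is *stationary* if it minimizes $\mathcal L_\pi$ over $\Phi$ for some $\pi$ that is greedy for $\phi$.

**Lemma 2.** Every local minimizer of $\mathcal L$ in the uniform norm is stationary. So is the certificate of any triple $(\pi,\lambda,\phi)$ in which each component is optimal for $\mathcal L'$ given the other two.

*Proof.* See Appendix A.1. ∎

Since $\mathcal L'$ is affine in each component, these triples are exactly the first-order stationary points of (3). Global minimizers exist by compactness.

**Theorem 3 (Sharp threshold).** Let $\ell=\lambda_{\max}^{1/d}\Delta$.

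**(a)** Under Assumption 2, every stationary certificate satisfies

$$\phi\le\phi^*,\qquad J(\phi)\le1/\lambda_{\max}.$$

Let $r$ be the smallest multiple of $\Delta$ strictly above $(pL\omega_n\ell^d)^{-1/(2n-d+2)}$. If $r\le1$, the conclusions of Theorem 1 hold. Moreover,

$$\sup_{\phi\text{ stationary}}\|\phi-\phi^*\|_\infty\to0\qquad\text{as }\Delta\to0\text{ and }\ell\to\infty.$$

**(b)** Under Assumption 3, let $L\ge2H$, $\Delta\le\kappa/2$ and $\ell\le\kappa/4$. For every $\mu$, every global minimizer of $\mathcal L$ satisfies

$$\mathbb E_\mu(\phi-\phi_0)+\lambda_{\max}J(\phi)\le(1+LC)\,\ell.$$

If Assumption 2 also holds, then $\|\phi-\phi_0\|_\infty=O(\ell^{1/(n+1)})$, with a constant independent of $\Delta$ and $\lambda_{\max}$.

*Proof.* See Appendix A.5. ∎

When $V$ is $L$-Lipschitz, part (a) says that every stationary point recovers the HJ value in the limit. Part (b) says that below the threshold, exact optimization returns the constraint it was given. Its first bound holds for every $\mu$, so changing the replay buffer cannot prevent this.

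Closing the loop with a fixed Lipschitz control law gives a system with $d=1$. When $d=m+1$, optimizing the policy as well therefore raises the critical multiplier from $\Delta^{-1}$ to $\Delta^{-(m+1)}$.

**Remark 2 (Rewards).** Let $\pi$ be any policy, for instance one trained with a reward term, and let $\phi$ minimize $\mathcal L_\pi$. Then $\lambda_{\max}J(\phi)\le\mathcal L_\pi(\phi)\le\mathcal L_\pi(1)=1$. Hence the safety guarantee in (a) for held-action policies still holds. Greediness is needed only for $\phi\le\phi^*$.

**Remark 3 (Bounded $\ell$).** No bounded schedule of $\ell$ works for all systems of rank $d$. Take a system with $\phi_0\ne\phi^*$ that satisfies Assumptions 2 and 3 and $L\ge2H$, and replace $b$ by $\varepsilon b$. This preserves $\phi^*$ and turns $F_\Delta$ into $F_{\varepsilon\Delta}$. Theorem 2 does not use the tolerance, so (b) holds with $\varepsilon\ell$ in place of $\ell$. For small $\varepsilon$, the minimizers stay away from $\phi^*$.

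## 4. Algorithm for Joint Synthesis

This section shows that the guarantees of Theorem 3(a) can be reached by alternating two steps, without solving the nonconvex problem (3) globally.

### 4.1 Algorithm Details

The policy step is a one-step minimization, and the certificate step is a convex problem. Both use the dynamics only through transitions. The algorithm is idealized in that all expectations and both steps are exact. Define

$$\gamma(t)=\frac{p\,\omega_n\,t^{n+1}}{2(4L)^n},\qquad\zeta=\gamma(L\Delta^2).$$

**Algorithm 1 (Alternating joint synthesis).** Start from any $\phi^{(0)}\in\Phi$. For $k=0,1,\dots$:

1. Choose $\pi_k$ greedy for $\phi^{(k)}$.
2. Choose $\phi^{(k+1)}\in\arg\min_{\phi\in\Phi}\max_\lambda\mathcal L'(\pi_k,\lambda,\phi)$.
3. If $k\ge1$ and $\mathcal L(\phi^{(k)})-\mathcal L(\phi^{(k+1)})<\zeta$, return $\phi^{(k)}$.

The policy to be deployed is a held-action policy of the returned certificate.

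### 4.2 Convergence Analysis

**Theorem 4.** Under Assumption 2, Algorithm 1 stops within $2+1/\zeta$ rounds. Its output satisfies $\phi\le\phi^*+L\Delta^2$ and $J(\phi)\le1/\lambda_{\max}$. It has the safety guarantee of Theorem 3(a), and it converges uniformly to $\phi^*$ as $\Delta\to0$ and $\lambda_{\max}\Delta^d\to\infty$.

*Proof.* See Appendix B. ∎

The bound on the number of rounds is exponential in $n$, and we do not claim computational efficiency.

## 5. Examples and Verification

We consider two questions analytically:

1. What do the two limits and the colluding certificate look like?
2. How many sampled states are needed to tell them apart?

### 5.1 Point Mass with Bounded Acceleration

Let $\dot q=v$ and $\dot v=a\in[-1,1]^m$, with

$$\phi_0=\min\{1,[\max(\|q\|_\infty,\|v\|_\infty)-1]^+\}.$$

Clip $v$ to $[-2,2]^m$ in the first equation, which changes nothing on $\Omega=(-2,2)^{2m}$. After rescaling time, Assumptions 1 and 3 hold with $d=m+1$ and $Y_s(q,v)=v$. Full braking is optimal in each coordinate, so

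$$V=\min\Big\{1,\Big[\max_i\max\big(|q_i|,\,|v_i|,\,|q_i+v_i|v_i|/2|\big)-1\Big]^+\Big\}.$$

This function is 3-Lipschitz. For $\mu$ uniform on $\Omega$ and large $L$, the two limits in Theorem 3 are therefore $V$ and $\phi_0$. At $q=v=(1,\dots,1)$ they equal $1/2$ and $0$.

A colluding certificate is explicit here. In the original time unit, with $1/\rho$ an integer and $\Delta\le\rho/2$, take

$$\tilde\phi=\min\Big\{1,\ \phi_0+3\max_i\operatorname{dist}(v_i,\rho\mathbb Z)\Big\}.$$

This is a ReLU network with $O(m/\rho)$ units. Steer each velocity toward its nearest multiple of $\rho$. The second term falls by $3\Delta$ unless all distances are below $\Delta$, while $\phi_0$ rises by at most $2\Delta$. The violation probability is thus at most $(2\Delta/\rho)^m$.

For $m=12$, $\rho=0.05$ and $\Delta=0.0025$, this bound is $10^{-12}$. Yet $\tilde\phi$ vanishes at the inevitably unsafe state above, and the policy simply rounds its velocity and coasts.

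### 5.2 Validity Verification from Samples

Ma et al. (2022) check whether sampled states admit a safe action. Say that $\phi$ *passes* at $s$ if $R_\phi(s)\le\tau$.

**Corollary 2.**

**(a)** Under Assumption 2, fix $\phi\in\Phi$ and a multiple $r\le1$ of $\Delta$. If $\mathcal U_r$ is empty somewhere, then $\phi$ passes at $N$ independent samples from $\mu$ with probability at most $\exp(-Np\omega_n\Delta^{d-1}r^{2n-d+2})$.

**(b)** Under the hypotheses of Theorem 2, some certificate within $\sigma$ of $\phi_0$ passes at all $N$ samples with probability at least $1-NC(\Delta/\sigma)^{d-1}$.

*Proof.* For (a), inequality (4) must fail, and $J(\phi)\le L\Delta\,\mu(R_\phi>\tau)$. For (b), use Theorem 2 and a union bound. ∎

If $\phi_0$ is not valid and $\sigma,r$ are small enough, the certificate in (b) has $\mathcal U_r$ empty somewhere, by Lemma 5 below. At fixed accuracy and confidence, this test therefore requires $\Theta(\Delta^{-(d-1)})$ samples.

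## 6. Conclusion

For Lipschitz certificates, and under coverage and steerability, joint synthesis has a threshold at $\lambda_{\max}\asymp\Delta^{-d}$. Above it, all stationary points approach the least conservative valid certificate. Below it, when the Lipschitz bound is large enough, the global minimizers approach the raw constraint.

Several questions remain open. The exponent of $\Delta$ is sharp, but the constants and the exponent of $r$ depend on $n$ and are not claimed to be optimal. Below the threshold we describe only global minimizers. Safety is proved for held-action policies and not for the one-step policy used in training. We also leave stochastic dynamics and gradient training of finite networks to future work.

## References

- A. D. Ames, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs with application to adaptive cruise control. *CDC*, 2014.
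- N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, V. Sindhwani. Learning stability certificates from data. *CoRL*, 2020.
- O. Bokanowski, C. Esteve-Yagüe, R. Tsai. Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764, 2026.
- Y.-C. Chang, N. Roohi, S. Gao. Neural Lyapunov control. *NeurIPS*, 2019.
- F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 1997.
- M. G. Crandall, P.-L. Lions. Viscosity solutions of Hamilton-Jacobi equations. *Trans. Amer. Math. Soc.*, 1983.
- B. Dacorogna, P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.
- C. Dawson, Z. Qin, S. Gao, C. Fan. Safe nonlinear control using robust neural Lyapunov-barrier functions. *CoRL*, 2021.
- D. P. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Oper. Res.*, 2003.
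- C. Esteve-Yagüe, R. Tsai, A. Massucco. Finite-difference least square methods for solving Hamilton-Jacobi equations using neural networks. arXiv:2406.10758, 2024.
- A. F. Filippov. On certain questions in the theory of optimal control. *SIAM J. Control*, 1962.
- J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, C. J. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. *ICRA*, 2019.
- M. Hess, M. Kim, D. Hirsch, A. Begzadić, J. Cortés, S. Hohmann, S. Herbert. How and why to train your control barrier-value function. arXiv:2612.06244, 2026.
- C.-T. Lin, E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton-Jacobi solutions. *Numer. Math.*, 2001.
- C. Liu, M. Tomizuka. Control in a safe set: Addressing safety in human-robot interactions. *ASME DSCC*, 2014.
- S. Liu, D. Liberzon, V. Zharnitsky. Almost Lyapunov functions for nonlinear systems. *Automatica*, 2020.
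- H. Ma, C. Liu, S. E. Li, S. Zheng, J. Chen. Joint synthesis of safety certificate and safe control policy using constrained reinforcement learning. *L4DC*, 2022. arXiv:2111.07695.
- I. M. Mitchell, A. M. Bayen, C. J. Tomlin. A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games. *IEEE Trans. Automat. Control*, 2005.
- R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 2007.
- Z. Qin, K. Zhang, Y. Chen, J. Chen, C. Fan. Learning safe multi-agent control with decentralized neural barrier certificates. *ICLR*, 2021.
- A. Robey, H. Hu, L. Lindemann, H. Zhang, D. V. Dimarogonas, S. Tu, N. Matni. Learning control barrier functions from expert demonstrations. *CDC*, 2020.
- D. Yu, H. Ma, S. E. Li, J. Chen. Reachability constrained reinforcement learning. *ICML*, 2022.
- J. Zhang, Y. Yang, Y. Lyu, S. E. Li, L. Zhang. Augmented Lagrangian multiplier network for state-wise safety in reinforcement learning. arXiv:2605.00667, 2026.

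## Appendix A. Theoretical Results in Sections 2 and 3

We use two classical facts.

- **Compactness of trajectories** (Filippov, 1962). Under Assumption 1, every sequence of trajectories from one state has a subsequence that converges locally uniformly to a trajectory.
- **Finite Vitali lemma.** Every finite family of intervals has a disjoint subfamily whose total length is at least one third of the measure of the union.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* An infimum of members of $\Phi$ lies in $\Phi$. Fix $s$, choose valid $\psi_i$ with $\psi_i(s)\to\phi^*(s)$, and take the corresponding trajectories $s_i$ from $s$. Then $\phi^*(s_i(t))\le\psi_i(s_i(t))\le\psi_i(s)$. A limit trajectory shows that $\phi^*$ is valid. Since $\phi_0\le\phi^*$, it also gives $V\le\phi^*$.

By compactness of trajectories, the infimum defining $V$ is attained. Along an optimal trajectory, $V(s(t))\le V(s(0))$. If $V$ is $L$-Lipschitz, it is therefore valid and equals $\phi^*$.

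Finally, let $\phi$ be valid, with trajectory $s(\cdot)$ and control $a(\cdot)$ from $s$. Convexity gives $\bar a$ with $\int_0^\Delta b(s,a(t))\,dt=\Delta b(s,\bar a)$. Both $s(\Delta)$ and $F_\Delta(s,\bar a)$ lie within $\Delta^2/2$ of $s+\Delta b(s,\bar a)$. Hence $R_\phi(s)\le L\Delta^2$. ∎

*Lemma 2.* Let $\phi$ be a local minimizer and let $\pi$ be greedy for it. We have $\mathcal L_\pi\ge\mathcal L$, with equality at $\phi$. So $\phi$ is a local minimizer of the convex function $\mathcal L_\pi$, and hence a global one.

For a triple as in the lemma, optimality of $\pi$ gives $D_\pi\phi=R_\phi$ $\mu$-almost everywhere on $\{\lambda>0\}$. Replace $\pi$ by a greedy action wherever $D_\pi\phi\ne R_\phi$, and call the result $\pi'$. Then $\pi'$ is greedy and $\mathcal L'(\pi',\lambda,\cdot)=\mathcal L'(\pi,\lambda,\cdot)$. For every $\psi\in\Phi$,

$$\mathcal L_{\pi'}(\phi)\le\mathcal L_\pi(\phi)=\mathcal L'(\pi,\lambda,\phi)\le\mathcal L'(\pi,\lambda,\psi)=\mathcal L'(\pi',\lambda,\psi)\le\mathcal L_{\pi'}(\psi).\qquad∎$$

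### A.2 Proof of Theorem 1

In the next lemma, $d\in\{1,\dots,n\}$ may be any upper bound on $\dim\operatorname{span}b(s,\mathcal A)$ at the given state.

**Lemma 3 (Cost of a forced increase).** Let $u$ be 1-Lipschitz, and let $r=K\Delta\le\delta\le1$ with $K$ a positive integer. If $\min_au(F_r(s,a))>u(s)+27\delta r$, then

$$\int_{B(s,2r)}[R_u(z)-2\Delta^2]^+dz\ \ge\ \omega_n\,\delta^{n+1}\Delta^d\,r^{n-d+1}.$$

*Proof.* **Step 1: freeze the dynamics.** Choose a $d$-dimensional subspace $W\supset b(s,\mathcal A)$, and put

$$G(z)=\min_au(z+\Delta b(s,a))-u(z).$$

Then $G$ is 2-Lipschitz and $|G|\le\Delta$. For $|z-s|\le2r$, (1) gives $|F_\Delta(z,a)-z-\Delta b(s,a)|\le\Delta^2/2+2r\Delta$. Since $\Delta\le r\le\delta$,

$$R_u(z)-2\Delta^2\ge G(z)-\tfrac92\delta\Delta.\tag{6}$$

**Step 2: the increase occurs in each nearby plane.** Fix $\xi\in W^\perp$ with $|\xi|\le\delta r$. Set $z_0=s+\xi$ and $z_{k+1}=z_k+\Delta b(s,a_k)$ for $0\le k<K$, where $a_k$ attains the minimum in $G(z_k)$. All these points lie in the plane $s+\xi+W$. Write

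$$g_k=G(z_k)=u(z_{k+1})-u(z_k).$$

By convexity, $z_K=s+\xi+r\,b(s,\bar a)$ for some $\bar a$. Therefore

$$u(z_K)-u(z_0)\ge u(F_r(s,\bar a))-u(s)-r^2/2-2\delta r>24\delta r.$$

**Step 3: select steps at distinct energy levels.** The intervals $[u(z_k),u(z_{k+1})]$ with $g_k>0$ cover $[u(z_0),u(z_K)]$. Those with $g_k<18\delta\Delta$ have total length at most $18\delta r$. So the intervals

$$I_k=[u(z_k)-g_k,\ u(z_k)+g_k],\qquad g_k\ge18\delta\Delta,$$

cover a set of measure at least $6\delta r$. The Vitali lemma gives a set $\mathcal K$ of these indices for which the $I_k$ are disjoint and $\sum_{k\in\mathcal K}g_k\ge\delta r$.

**Step 4: integrate.** For $k\in\mathcal K$, let $B_k$ be the $d$-dimensional ball of radius $g_k/4$ around $z_k$ in the plane. These balls are disjoint because $u(B_k)\subset I_k$. They lie in $B(s,2r)$ because $\delta r+(K-1)\Delta+\Delta/4\le2r$.

On $B_k$ we have $G\ge g_k/2$, so (6) gives $R_u-2\Delta^2\ge g_k/4$. The $d$-dimensional volume of $B_k$ is at least $\omega_d(\frac92\delta\Delta)^d\ge4\omega_d(\delta\Delta)^d$. The integral over the part of the plane inside $B(s,2r)$ is thus at least $\omega_d(\delta\Delta)^d\,\delta r$.

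Integrating over $\xi$ multiplies this bound by $\omega_{n-d}(\delta r)^{n-d}$, where $\omega_0=1$. Since $\omega_d\omega_{n-d}\ge\omega_n$, the lemma follows. ∎

To prove Theorem 1, suppose that $\mathcal U_r(s)$ is empty. Then $\phi(s)<1$, so $s\in\Omega$. Apply Lemma 3 with $u=\phi/L$ and $\delta=r$. The integrand vanishes outside $\Omega$, where $\phi$ equals its maximum 1. Assumption 2 then gives $J(\phi)\ge pL\omega_n\Delta^dr^{2n-d+2}$, contradicting (4).

Each completed hold raises $\phi$ by at most $27Lr^2$, and an incomplete hold raises it by at most $Lr$. This proves (5). ∎

### A.3 Proof of Corollary 1

Add a clock coordinate $\theta$ and use the field $(b,1)/2$ on $\mathbb R^{n+1}$. It satisfies Assumption 1, and its velocities span at most $m+1$ dimensions. Its flow for time $2t$ is $(F_t(s,a),\theta+t)$. The function $u=(\phi(s)+\eta\theta)/(2L)$ is 1-Lipschitz, and for step $2\Delta$ we have $R_u=(R_\phi+\eta\Delta)/(2L)$.

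Suppose that $5Lr\le\phi(s)\le6Lr$ and $\min_a\phi(F_r(s,a))>\phi(s)$. Then every action held for time $2r$ raises $u$ by more than $\eta r/(2L)$. Lemma 3 applies with step $2\Delta$, hold $2r$ and $\delta=\eta/(108L)$. The clock ranges over an interval of length $8r$ in the ball of that lemma, so

$$\frac{8r}{2L}\int_{B(s,4r)}[R_\phi+\eta\Delta]^+\ \ge\ \omega_{n+1}(2\delta)^{n+2}\Delta^{m+1}r^{n-m+1}.$$

On $B(s,4r)$ we have $\eta\Delta\le Lr\le\phi\le10Lr$. The integrand is therefore the one in the corollary, and the density is at least $p$. This contradicts the assumed bound on the loss.

Hence a completed hold starting with $\phi\in[5Lr,6Lr]$ does not raise $\phi$. During any hold, $\phi$ changes by at most $Lr$. By induction, $\phi\le6Lr$ at multiples of $r$, and $\phi\le7Lr$ at all times. ∎

### A.4 Proof of Theorem 2

**Construction.** Put $\rho=\sigma/(3H)$. Let $\{s_j\}$ be a maximal $\rho$-separated subset of $\Omega$, which is finite, and write $Y_j=Y_{s_j}$. For $w\in\mathbb R^{d-1}$ with $|w|\le\rho$, define

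$$\chi_j(s)=|s-s_j|+H|Y_j(s-s_j)-w|,\qquad\tilde\psi=\min\Big\{1,\ \psi+\min_j\chi_j\Big\}.$$

On $\Omega$ we have $\min_j\chi_j\le\rho+2H\rho\le\sigma$, and outside $\Omega$ we have $\tilde\psi=\psi=1$. Thus $\psi\le\tilde\psi\le\psi+\sigma$. The Lipschitz constant of $\tilde\psi$ is at most $L_0+1+H\le2H\le L$, so $\tilde\psi\in\Phi$.

**Decrease outside a thin set.** Let

$$E_w=\{s:\ |s-s_j|\le\sigma\text{ and }|Y_j(s-s_j)-w|<\kappa\Delta\text{ for some }j\}.$$

If $\tilde\psi(s)=1$, then $R_{\tilde\psi}(s)\le0$. Suppose that $\tilde\psi(s)<1$ and $s\notin E_w$, and let $j$ minimize $\chi_j(s)$. Then $s\in\Omega$ and $|s-s_j|\le\sigma$, so $y=Y_j(s-s_j)-w$ has $|y|\ge\kappa\Delta$.

By Assumption 3, choose $a$ with $Y_jb(s_j,a)=-\kappa y/|y|$. By (1), the successor $s'$ differs from $s+\Delta b(s_j,a)$ by at most $\sigma\Delta+\Delta^2/2\le\kappa\Delta/2$. Hence $|Y_j(s'-s_j)-w|\le|y|-\kappa\Delta/2$, and

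$$\tilde\psi(s')\le\psi(s')+\chi_j(s')\le\tilde\psi(s)+(L_0+1)\Delta-H\kappa\Delta/2=\tilde\psi(s)-\Delta.$$

We conclude that $\{R_{\tilde\psi}>0\}\subset E_w$.

**Choice of the shift.** For $d=1$ the claimed probability bound is trivial. For $d\ge2$, draw $w$ uniformly from the ball of radius $\rho$, and fix $s$. By a volume comparison, at most $(6H+1)^n$ of the points $s_j$ lie within $\sigma$ of $s$. For each of them, the second condition in $E_w$ has probability at most $(\kappa\Delta/\rho)^{d-1}$. By Fubini's theorem, some $w$ satisfies

$$\mu(E_w)\le(6H+1)^n(3H\Delta/\sigma)^{d-1}\le C(\Delta/\sigma)^{d-1}.$$

The loss bound follows from $R_{\tilde\psi}\le L\Delta$. ∎

**Constant rank implies Assumption 3.** Fix $s\in\overline\Omega$ and a nonzero point $e$ in the relative interior of $b(s,\mathcal A)$. Let $Y$ be the orthogonal projection onto $\operatorname{span}b(s,\mathcal A)\cap e^\perp\cong\mathbb R^{d-1}$. The convex set $Yb(s,\mathcal A)$ spans this space and has $0=Ye$ in its relative interior, so it contains a ball around 0. By continuity of support functions, the same $Y$ works near $s$ with half the radius. Compactness of $\overline\Omega$ gives a uniform $\kappa$.

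### A.5 Proof of Theorem 3

Under Assumption 2, every nonnegative $2L$-Lipschitz function $h$ that vanishes outside $\Omega$ satisfies

$$\mathbb E_\mu h\ge\gamma(\max h),\tag{7}$$

with $\gamma$ as in Section 4.1. Indeed, if $\max h>0$, then $h\ge\frac12\max h$ on a ball of radius $\max h/(4L)$, and this ball lies in $\Omega$.

**Lemma 4 (Descent).** Under Assumption 2, let $\pi$ be greedy for $\phi\in\Phi$. Let $c=\max(\phi-\phi^*)$ and $0<t\le\min\{c,L\Delta^2\}$. Then $\min_\Phi\mathcal L_\pi\le\mathcal L_\pi(\phi)-\gamma(t)$.

*Proof.* Put $\hat\phi=\min\{\phi,\ \phi^*+c-t\}$, which lies in $\Phi$. At a state where $\hat\phi=\phi$, we have $D_\pi\hat\phi\le D_\pi\phi$. At any other state $s$, we have $\hat\phi(s)=\phi^*(s)+c-t$. Greediness and Lemma 1 give

$$\mathbb E_{a\sim\pi(s)}\hat\phi(s')\le\min_a\phi(F_\Delta(s,a))\le\min_a\phi^*(F_\Delta(s,a))+c\le\phi^*(s)+c+L\Delta^2.$$

So $D_\pi\hat\phi(s)\le t+L\Delta^2\le\tau$, and the penalty at $s$ is zero. The penalty therefore increases at no state. Since $\max(\phi-\hat\phi)=t$, inequality (7) completes the proof. ∎

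**Lemma 5 (Limits are valid).** Let $\phi_i\to\phi$ uniformly in $\Phi$ and let $r_i\to0$. If the sets $\mathcal U_{r_i}$ of $\phi_i$ are nonempty everywhere, then $\phi$ is valid.

*Proof.* Fix $s$. The held-action trajectories from $s$ satisfy $\phi_i(s_i(t))\le\phi_i(s)+Lr_i(1+27t)$. A limit trajectory satisfies $\phi(s(t))\le\phi(s)$ for all $t$. ∎

*Part (a).* Let $\phi$ be stationary, with greedy policy $\pi$. Lemma 4 rules out $\max(\phi-\phi^*)>0$. Comparison with the constant 1 gives

$$\lambda_{\max}J(\phi)\le\mathcal L_\pi(\phi)\le\mathcal L_\pi(1)=1.$$

The choice of $r$ now implies (4).

Take any sequence of stationary certificates with $\Delta\to0$ and $\ell\to\infty$. Then $r\to0$. Every subsequential limit is at most $\phi^*$ and is valid by Lemma 5, so it equals $\phi^*$. Since $\Phi$ is compact and the sequence was arbitrary, the supremum in (a) tends to zero.

*Part (b).* Apply Theorem 2 with $\psi=\phi_0$ and $\sigma=\ell$. A global minimizer satisfies

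$$\mathcal L(\phi)\le\mathcal L(\tilde\psi)\le\mathbb E_\mu\phi_0+\ell+\lambda_{\max}LC\,\Delta^d/\ell^{d-1}=\mathbb E_\mu\phi_0+(1+LC)\ell.$$

This is the first bound. The uniform bound follows from (7) with $h=\phi-\phi_0$. ∎

## Appendix B. Theoretical Results in Section 4

*Proof of Theorem 4.* Since $\pi_k$ is greedy for $\phi^{(k)}$,

$$0\le\mathcal L(\phi^{(k+1)})\le\min_\Phi\mathcal L_{\pi_k}\le\min\{1,\ \mathcal L(\phi^{(k)})\}.$$

From $k=1$ on, the objective lies in $[0,1]$, and each round that does not stop lowers it by at least $\zeta$. This bounds the number of rounds and gives $J\le1/\lambda_{\max}$ for the output.

If the output had $\max(\phi^{(k)}-\phi^*)\ge L\Delta^2$, Lemma 4 with $t=L\Delta^2$ would give $\mathcal L(\phi^{(k+1)})\le\mathcal L(\phi^{(k)})-\zeta$. This contradicts the stopping rule.

The safety guarantee follows from Theorem 1. As $\Delta\to0$ and $\ell\to\infty$, every subsequential limit of outputs is at most $\phi^*$ and is valid by Lemma 5. It therefore equals $\phi^*$, and compactness of $\Phi$ gives uniform convergence. ∎
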